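# The Cost of Convexifying the Decision Diagram Reformulation of Binary Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Vásquez, Lozano, and van Hoeve turn a binary bilevel program with $n$ variables into a mixed-integer program by adding $O(nW)$ variables and constraints. Here $W$ is the width of an exact decision diagram that reads the follower's variables first. We determine how large such a model must become, in the worst case, if its linear relaxation is to be strong. For optimistic programs without upper-level constraints, we give an extended formulation of the convex hull of the bilevel-feasible set with at most $2nW^2 2^W$ inequalities. Our main result shows that the exponent cannot be lowered, even for a very weak bound. For every fixed $\varepsilon\in(0,1)$ and all large $W$, we construct a follower problem of size polynomial in $W$ whose reduced diagram has width at most $W$. Every linear relaxation with at most $2^{(1-\varepsilon)W}$ inequalities that is chosen before the leader's costs closes, for some 0/1 cost vector, only an exponentially small fraction of the gap of the high point relaxation.

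**Keywords** Bilevel Optimization · Decision Diagrams · Extended Formulations

**Mathematics Subject Classification (2020)** 90C10 · 91A65 · 90C57 · 68Q17

## 1 Introduction

In a bilevel program, a leader commits to a decision and a follower answers with an optimal solution to a problem of its own. Dropping the follower's optimality requirement gives the high point relaxation, whose bound is often poor. When the follower's variables are discrete, no duality theorem is directly available to restore that requirement.

Vásquez, Lozano, and van Hoeve [16] recover duality through a decision diagram that lists the follower's variables first and the leader's variables second. The follower's problem becomes a shortest path problem, and its dual is attached to the high point relaxation with big-M constraints. The model is exact, and its size is linear in the size of the diagram. Its exactness, however, relies on the integrality of the original variables.

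In this work, we ask whether a narrow diagram also guarantees a small model with a strong linear relaxation. For single-level problems it does, because flows on the diagram describe the convex hull of the feasible set. For bilevel problems we find a sharp threshold. Up to polynomial factors, $2^W$ inequalities describe the convex hull, while $2^{(1-\varepsilon)W}$ inequalities may give almost no improvement on the high point relaxation.

**Contributions** We consider optimistic binary programs with $n$ variables and no upper-level constraints. Let $W$ be the width of an exact diagram in the order of [16].

Our first contribution is an extended formulation of the convex hull of the bilevel-feasible set with at most $2nW^2 2^W$ inequalities (Proposition 1).

Our second and main contribution is a matching unconditional lower bound (Proposition 10). For fixed $\varepsilon$ and large $W$, we give an explicit follower problem of size $W^{O(1/\varepsilon)}$ and width at most $W$. Take any linear relaxation with at most $2^{(1-\varepsilon)W}$ inequalities and arbitrary auxiliary variables. For some leader cost vector, the high point bound is $0$, the optimal value is $1$, and the bound of the relaxation is at most $2^{-\varepsilon^2W/200}$. The conclusion persists under branching on the original variables to depth $W^2$, as long as the number of leaves times the number of inequalities is at most $2^{(1-\varepsilon)W}$.

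Our third contribution is to delimit this threshold. If an exact diagram merges only nodes with equal partial sums, a formulation of size polynomial in $n$ and $W$ exists (Proposition 2). If leader and follower variables may alternate, and follower costs may be large, then width six already allows a superpolynomial lower bound (Proposition 11). Under the Strong Exponential Time Hypothesis, the base $2$ is also optimal for algorithms (Proposition 12).

Three lines of work are closely related. The first convexifies the follower's value function. Lozano, Bergman, and Cire [14] do so with networks on the leader's variables, and they bound the size of these networks in terms of the constraint coefficients. Vásquez, Lozano, and van Hoeve [17] derive cutting planes from such networks. Our lower bound applies to the resulting linear relaxations, in any variable order, whenever the networks are compiled without reference to the leader's costs.

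The second concerns exact extended formulations [18,6]. Lower bounds exponential in treewidth appear in [1,5], without a matching constant in the exponent. Kwan, Sauermann, and Zhao [12] construct polytopes with $V$ vertices and dimension $V^{o(1)}$ that need $V^{1-o(1)}$ inequalities. We need a similarly sharp exponent in dimension polylogarithmic in $V$, and against very weak relaxations.

The third transfers Sherali–Adams lower bounds to arbitrary linear relaxations [3,11], and it supplies the plan of our proof. These theorems cover approximate formulations but lose a constant factor in the exponent, so they do not locate the threshold. We borrow the decomposition into spread sets from [7,8] and the use of decaying Fourier coefficients from [11]. Our cost vectors come from the clique–coloring problem of monotone circuit complexity [2], a subject that Hrubeš [9] connected to nonnegative rank. The local distributions we use are the usual ones for the pigeonhole principle [4]. To our knowledge, neither the lower bound in terms of diagram width nor the sharp estimate behind it (Proposition 9) was known.

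**Organization** Section 2 fixes notation. Section 3 proves the upper bounds. Section 4 constructs the instances, and Section 5 proves the lower bound. Section 6 treats other variable orders and general algorithms. Section 7 concludes.

## 2 Definitions

### 2.1 Binary Bilevel Programs

The leader chooses $x\in\{0,1\}^{n_L}$ and the follower chooses $y\in\{0,1\}^{n_F}$, where $n_L,n_F\ge1$ and $n=n_L+n_F$. A *follower problem* consists of data $(C,D,b,d)$. It determines

$$H=\{(x,y)\in\{0,1\}^n: Cx+Dy\le b\},\qquad \phi(x)=\min\{d^\top y:(x,y)\in H\},$$

and the *bilevel-feasible set*

$$\mathcal F=\{(x,y)\in H: d^\top y=\phi(x)\}.$$

Given leader costs $c_L$ and $c_F$, the optimistic bilevel program is

$$\mathrm{opt}=\min\{c_L^\top x+c_F^\top y:(x,y)\in\mathcal F\}. \tag{1}$$

Minimizing over $H$ instead gives the *high point bound* $\mathrm{hpr}$.

### 2.2 Decision Diagrams

A *decision diagram* is a directed acyclic graph with $n+1$ layers. The first layer holds only the root $r$, and the last holds only the sink $t$. Arcs join consecutive layers. All arcs leaving a given layer assign a value, $0$ or $1$, to the same variable, and each node has at most one outgoing arc of each value. The *width* is the largest number of nodes in a layer.

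The diagram is *exact* if its $r$-$t$ paths encode precisely the points of $H$. It is *follower-first* if all of $y$ is assigned before any of $x$, as in [16]. We then call layer $n_F+1$ the *middle layer*. A 1-arc for $y_j$ has length $d_j$, and all other arcs have length $0$. Merging nodes with the same completions gives the *reduced* diagram, which has the least width for the given order.

### 2.3 Linear Relaxations

A *linear relaxation* is a polyhedron $Q$ in variables $(x,y,\xi)$ whose projection onto $(x,y)$ contains $\mathcal F$. Its *size* is its number of inequalities. We do not restrict the coefficients, the number of equations, or the number of auxiliary variables $\xi$. The relaxation is *ideal* if its projection equals $\operatorname{conv}\mathcal F$. We write $\mathrm{lp}(Q)$ for the infimum of the leader's objective over $Q$.

The continuous relaxations of the linearized models in [16] are examples, with exact or restricted diagrams and any valid big-M values.

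A *branch-and-bound tree* over $Q$ is a binary tree in which each internal node fixes a component of $(x,y)$ to $0$ in one child and to $1$ in the other. The bound at a leaf is the infimum of the objective over $Q$ under the fixings of that leaf. The bound of the tree is the least of its leaf bounds.

## 3 Ideal Reformulations

A response is optimal when no cheaper middle node accepts the leader's decision. We can test this condition with the subset construction for automata [15].

**Proposition 1** *If $H$ has an exact follower-first diagram of width $W$, then there is an ideal linear relaxation of size at most $2nW^22^W$.*

*Proof* For a middle node $u$, let $\ell_u$ be the length of a shortest $r$-$u$ path. Let $Y_u$ be the set of vectors encoded by such shortest paths, and let $X_u$ be the set of vectors encoded by $u$-$t$ paths. Then $\phi(x)=\min\{\ell_u:x\in X_u\}$, and hence

$$\mathcal F=\bigcup_u\Big(X_u\setminus\bigcup_{v:\,\ell_v<\ell_u}X_v\Big)\times Y_u. \tag{2}$$

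We build one network for each $u$. Its first part consists of the arcs on shortest $r$-$u$ paths. Its second part has nodes $(v,S)$, where $v$ is a node of the diagram and $S$ is a subset of the layer of $v$. We identify $u$ with $(u,\{v:\ell_v<\ell_u\})$. If $v$ has a $\nu$-successor $v'$, we add a $\nu$-arc from $(v,S)$ to $(v',S')$, where $S'$ is the set of $\nu$-successors of nodes in $S$.

The paths from $r$ to $(t,\emptyset)$ encode exactly the term of (2) indexed by $u$, and the network has at most $2nW2^W$ arcs. Now identify the sources of these at most $W$ networks, and likewise their sinks. The unit flow polytope of the resulting acyclic network has one inequality per arc, and its vertices are the source-sink paths. Setting each variable equal to the total flow on its 1-arcs projects this polytope onto $\operatorname{conv}\mathcal F$. □

Given the diagram, a shortest path computation in this network solves (1) in time $2^W$ times a polynomial.

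The factor $2^W$ is unnecessary for diagrams that merge only equal partial sums. Call a follower-first diagram *state-based* if, for every node $u\ne t$, all $r$-$u$ paths have the same partial sum $p^u$ of $Cx+Dy$. Algorithm 1 of [16] produces such diagrams before any reduction is applied.

**Proposition 2** *If $H$ has an exact state-based diagram of width $W$, then there is an ideal linear relaxation of size $O(nW^2+W^3)$.*

*Proof* Let $(x,y)\in H$ and $j<n_L$. The partial sum of $Cx$ over the first $j$ leader variables equals $p^v-p^u$, where $u$ is a middle node and $v$ lies $j$ layers below it. It therefore takes at most $W^2$ values, and $Cx$ itself takes at most $2W^2$ values.

As in [14], form the layered network whose nodes are these partial sums and whose arcs assign the leader's variables. Join each final node $s$ to every middle node $u$ that minimizes $\ell_u$ subject to $s+p^u\le b$. From there, continue to $r$ along the reversed arcs of shortest paths. The source-sink paths encode exactly $\mathcal F$, and there are $O(nW^2+W^3)$ arcs. We conclude as in Proposition 1. □

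The lower bound below thus concerns the additional compression obtained by reducing the diagram.

## 4 A Follower That Checks Consistency

We construct a follower who earns one unit by pointing out an inconsistency in the leader's decision. A diagram needs about one node per layer for each bit that the follower can check, whereas the leader must be consistent on all bits at once.

### 4.1 The Follower Problem

Let $k\geq 1$, let $h\geq 2$ be even, and let $\mathcal S$ be the family of subsets of $[h]$ of size $h/2$. Put $q=|\mathcal S|$, so that $2^h/(h+1)\le q\le 2^h$. Let $\mathcal E$ be a list of nonempty subsets of $[k]$, called *blocks*, whose union is $[k]$.

The leader has a *group variable* $x_{is}$ for each $i\in[k]$ and $s\in[h]$. It also has a *block variable* $x_{e,\alpha}$ for each $e\in\mathcal E$ and $\alpha\in\mathcal S^e$. Define the linear forms

$$B_e(x)=\sum_{\alpha\in\mathcal S^e}x_{e,\alpha},\qquad U_{is}(x)=\sum_{e\ni i}\ \sum_{\alpha:\,s\in\alpha_i}x_{e,\alpha}.$$

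The follower has variables $y_0$, $y_i$, and $y_{is}$. It maximizes their sum, so $d=-\mathbf 1$, subject to

$$\mathbf 1^\top y\le1, \tag{3a}$$

$$(h/2+1)\,y_i\le\sum_{s}x_{is}\qquad i\in[k], \tag{3b}$$

$$y_{is}\le1-x_{is},\qquad y_{is}\le U_{is}(x)\qquad i\in[k],\ s\in[h], \tag{3c}$$

$$B_e(x)\le1+n_L(1-y_0)\qquad e\in\mathcal E, \tag{3d}$$

$$\sum_eB_e(x)\le|\mathcal E|-1+n_L(1-y_0). \tag{3e}$$

The response $y=0$ is always feasible. We set $c_F=-d=\mathbf 1$, so the optimistic and pessimistic versions coincide.

For $z\in\mathcal S^k$, define $x(z)$ by setting $x_{is}=1$ exactly when $s\in z_i$, and $x_{e,\alpha}=1$ exactly when $\alpha$ is the restriction of $z$ to $e$.

**Proposition 3** *We have $\phi(x)=0$ if $x=x(z)$ for some $z\in\mathcal S^k$, and $\phi(x)=-1$ otherwise.*

*Proof* At $x(z)$, constraints (3b), (3c), and (3e) force $y=0$.

Conversely, suppose that $y=0$ is the only feasible response, and let $T_i=\{s:x_{is}=1\}$. Because $y_i$ cannot be $1$, we have $|T_i|\le h/2$. Because no $y_{is}$ can be $1$, every block variable with $x_{e,\alpha}=1$ satisfies $\alpha_i\subseteq T_i$ for all $i\in e$. Comparing cardinalities gives $\alpha_i=T_i$.

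It follows that $B_e(x)\le1$ for every block. Because $y_0$ cannot be $1$, we get $B_e(x)=1$ for every block. The blocks cover $[k]$, so each $T_i$ belongs to $\mathcal S$ and $x=x(T_1,\dots,T_k)$. □

**Proposition 4** *System (3) has an exact follower-first diagram of width at most $(k+1)(h+1)+4$, which can be built in time polynomial in the size of the system.*

*Proof* Read $y$ first, then the group variables in order of $i$, and then the block variables one block at a time. The follower layers record which component of $y$, if any, equals $1$. This takes at most $kh+k+2$ nodes per layer. The later layers contain four kinds of nodes.

- One *free* node accepts every completion. The response $y=0$ leads to it.
- Each response $y_{is}=1$ has one node. It rejects if $x_{is}=1$, and it moves to the free node when a variable of $U_{is}$ equals $1$. It rejects at the end if that never happens.
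- Each response $y_i=1$ counts the ones in group $i$. It moves to the free node when the count reaches $h/2+1$, and otherwise rejects at the end of the group. Only the group being read can have a positive count, so these responses use at most $k+h/2$ nodes together.
- The response $y_0=1$ records whether the current block contains a one and whether an earlier block contained none. It rejects on a second one within a block, and it accepts at the end if some block contained none. This takes four nodes.

The total is at most $kh+k+h/2+5\le(k+1)(h+1)+4$. □

### 4.2 The Leader's Costs

From now until Section 6.2, let $k\ge3$ and let $\mathcal E$ consist of all two-element subsets of $[k]$. Let $\Gamma=\mathbb Z_{k-1}$ be a set of colors. A *coloring* is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of maps $\sigma_i:\mathcal S\to\Gamma$. We write $\sigma(z)=(\sigma_1(z_1),\dots,\sigma_k(z_k))$.

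The cost vector $c^\sigma$ charges $1$ for the block variable $x_{\{i,j\},\alpha}$ if $\sigma_i(\alpha_i)=\sigma_j(\alpha_j)$. It charges nothing else. The cost of $x(z)$ is therefore

$$m_\sigma(z)=\big|\{i<j:\sigma_i(z_i)=\sigma_j(z_j)\}\big|.$$

**Proposition 5** *For every coloring $\sigma$, the costs $c_L=c^\sigma$ give $\mathrm{hpr}=0$ and $\mathrm{opt}=1$.*

*Proof* All leader costs are nonnegative and $(0,0)\in H$, so $\mathrm{hpr}=0$. There are only $k-1$ colors, so $m_\sigma(z)\ge1$ for every $z$. By Proposition 3, any decision not of the form $x(z)$ draws a response that costs the leader $1$. The decision $x=0$ has total cost exactly $1$. □

*Example 1* Let $k=3$ and $h=2$, and give $\{1\}$ color $0$ and $\{2\}$ color $1$ in every group. Every $x(z)$ costs at least $1$ and satisfies $B_e(x)=1$ and $U_{is}(x)=2x_{is}$. Now set all group variables to $1/2$, and put weight $1/2$ on the two cost-free variables of each block. This point satisfies the same equations at cost $0$. □

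## 5 A Lower Bound for All Linear Relaxations

A linear relaxation proves a bound $\delta$ by writing $m_\sigma-\delta$ as a nonnegative combination of its slack functions. We rule this out with a signed measure on $\mathcal S^k$. The measure has positive total mass, almost vanishes on $m_\sigma$, and is almost nonnegative on every slack function.

Throughout this section, $\theta\in(0,1/4]$ is fixed, $k$ is sufficiently large in terms of $\theta$, and $q\ge k^{16/\theta}$. Set

$$\kappa=q^{\theta},\qquad \eta=q^{-\theta/4},\qquad \zeta=6^kq^{-3\theta^2k/16}.$$

Since $k\le q^{\theta/16}$, we have

$$k^2\eta\le\tfrac14,\qquad k\eta\le q^{-3\theta/16},\qquad 12k^2\zeta\le q^{-\theta^2k/8}. \tag{4}$$

The last inequality follows from $12k^26^k\le k^{\theta k}\le q^{\theta^2k/16}$. Expectations over finite sets are uniform.

### 5.1 Spread Sets

A nonempty set $P\subseteq\mathcal S^k$ is *spread with core* $I\subseteq[k]$ if

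- $|I|\le(1-\theta)k$, and all members of $P$ agree on $I$;
- for all $J\subseteq[k]\setminus I$ and $\beta\in\mathcal S^J$, at most $\kappa^{-|J|}|P|$ members of $P$ satisfy $z_J=\beta$.

We take $\kappa$ much smaller than $q$. This makes the remainder in the next proposition very small, which is what yields the sharp exponent.

**Proposition 6** *Every $Z\subseteq\mathcal S^k$ is a disjoint union of spread sets and a remainder with at most $q^{k-(1-\theta)^2k}$ elements.*

*Proof* Suppose that $|Z|>q^{k-(1-\theta)^2k}$. Choose $I$ and $\alpha\in\mathcal S^I$, with $|I|$ as large as possible, such that $P=\{z\in Z:z_I=\alpha\}$ has at least $\kappa^{-|I|}|Z|$ elements. Such a choice exists because $I=\emptyset$ qualifies.

The maximality of $|I|$ gives the second condition for $P$. Moreover,

$$|Z|\le\kappa^{|I|}|P|\le\kappa^{|I|}q^{k-|I|}=q^{k-(1-\theta)|I|},$$

so $|I|<(1-\theta)k$. Thus $P$ is spread. Remove it from $Z$ and repeat. □

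### 5.2 Random Colorings

Let $\omega$ be a primitive complex $(k-1)$-th root of unity. For a spread set $P$ with core $I$ and a vector $g\in\Gamma^{[k]\setminus I}$, define

$$\mu(g)=\mathbb E_{z\in P}\ \omega^{\sum_{i\notin I}g_i\sigma_i(z_i)}.$$

Let $|g|$ be the number of nonzero components of $g$. We call $\sigma$ *balanced on $P$* if $|\mu(g)|\le\eta^{|g|}$ for all $g$.

**Proposition 7** *Let $\rho=\lfloor q^{\theta/4}/4\rfloor$. A uniformly random coloring fails to be balanced on a given spread set with probability at most $k^k4^{-\rho}$.*

*Proof* Fix $g\ne0$ and let $J$ be its support. The variables $\omega^{g_i\sigma_i(a)}$, for $i\in J$ and $a\in\mathcal S$, are independent and have mean $0$ and modulus $1$.

Expand $|\mu(g)|^{2\rho}$ as an expectation over independent samples $z^1,\dots,z^{2\rho}$ from $P$, and average over $\sigma$. A term vanishes if, for some $i\in J$, some value occurs exactly once among $z_i^1,\dots,z_i^{2\rho}$. Every other term has modulus at most $1$. Hence $\mathbb E_\sigma|\mu(g)|^{2\rho}$ is at most the probability that, in every coordinate of $J$, at least $\rho$ samples repeat an earlier value.

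For each $i\in J$ and each sample $j$, record the least $j'\le j$ with $z_i^{j'}=z_i^j$. There are at most $(2\rho)^{2\rho|J|}$ possible records. Fix a record with at least $\rho$ repeats per coordinate, and let $J_j$ be the set of coordinates in which sample $j$ repeats.

Given the earlier samples, the record prescribes $z^j$ on $J_j$. Since $P$ is spread, $z^j$ takes the prescribed values with probability at most $\kappa^{-|J_j|}$. As $\sum_j|J_j|\ge\rho|J|$, the record has probability at most $\kappa^{-\rho|J|}$. Therefore

$$\mathbb E_\sigma|\mu(g)|^{2\rho}\le(4\rho^2/\kappa)^{\rho|J|}.$$

Markov's inequality now gives

$$\Pr\big[|\mu(g)|>\eta^{|J|}\big]\le\Big(\frac{4\rho^2}{\kappa\eta^2}\Big)^{\rho|J|}\le4^{-\rho}.$$

A union bound over the at most $k^k$ vectors $g$ finishes the proof. □

### 5.3 A Signed Density

Any $k-1$ groups can receive distinct colors, although all $k$ cannot. For a proper subset $I\subsetneq[k]$, let $\psi_I$ be the density of a uniformly random injective map $I\to\Gamma$ with respect to the uniform distribution on $\Gamma^I$. We regard $\psi_I$ as a function on $\Gamma^k$, and $\psi_\emptyset=1$.

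Averaging $\psi_I$ over coordinate $i$ gives $\psi_{I\setminus\{i\}}$. Also, $0\le\psi_I\le(k-1)^{k-1}/(k-1)!\le3^k$. Define

$$\Psi=\sum_{I\subsetneq[k]}(-1)^{k-1-|I|}\psi_I,$$

so that $|\Psi|\le6^k$. When we average $\Psi$ over coordinate $i$, the terms for $I\not\ni i$ and $I\cup\{i\}$ cancel in pairs, and only $\psi_{[k]\setminus\{i\}}$ remains. Further averaging gives

$$\mathbb E\big[\Psi(v)\mid v_I\big]=\psi_I(v_I)\qquad\text{for every }I\subsetneq[k]. \tag{5}$$

**Proposition 8** *Let $\sigma$ be balanced on a spread set $P$ with core $I$, and let $u\in\Gamma^I$ be the common value of $\sigma(z)_I$ for $z\in P$. Then*

$$\big|\mathbb E_{z\in P}\Psi(\sigma(z))-\psi_I(u)\big|\le\tfrac12\psi_I(u)+\zeta.$$

*Proof* Fourier inversion on $\Gamma^{[k]\setminus I}$ gives

$$\mathbb E_{z\in P}\Psi(\sigma(z))=\sum_ga(g)\mu(g),\qquad\text{where } a(g)=\mathbb E_{v}\big[\Psi(u,v)\,\omega^{-\langle g,v\rangle}\big].$$

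By (5), the term $g=0$ equals $\psi_I(u)$.

Next, suppose that the support $J$ of $g$ is nonempty and $I\cup J\ne[k]$. By (5), we may replace $\Psi$ with $\psi_{I\cup J}$ in the formula for $a(g)$. That function is nonnegative and averages to $\psi_I(u)$, so $|a(g)|\le\psi_I(u)$. By (4), these terms have total modulus at most

$$\psi_I(u)\big((1+k\eta)^k-1\big)\le\psi_I(u)\big(\exp(1/4)-1\big)\le\tfrac12\psi_I(u).$$

The remaining vectors $g$ have support $[k]\setminus I$, which has at least $\theta k$ elements. Their terms have total modulus at most $6^k(k\eta)^{k-|I|}$, which is at most $\zeta$ by (4). □

We can now bound the number of terms in any certificate for $m_\sigma\ge\delta$.

**Proposition 9** *Let $\mathcal G$ be a family of at most $2^{k^3}$ nonnegative functions on $\mathcal S^k$. There is a coloring $\sigma$ with the following property. If $m_\sigma-\delta$ is a nonnegative combination of at most $q^{(1-2\theta)k}$ members of $\mathcal G$, then $\delta\le q^{-\theta^2k/8}$.*

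*Proof* Each $f\in\mathcal G$ has at most $q^k$ distinct nonempty level sets $\{z:f(z)>\lambda\}$. Decompose each of them by Proposition 6 and collect the spread sets obtained. Add the set $\mathcal S^k$, with empty core, and every set obtained by fixing two coordinates, with those coordinates as its core. These additional sets are spread because $\kappa\le q$.

The collection has at most $2^{k^3}q^{2k}+k^2q^2+1$ members. The logarithm of $k^k$ times this number is $O(q^{3\theta/16})$, whereas $\rho=\Omega(q^{\theta/4})$. By Proposition 7, some coloring $\sigma$ is balanced on the whole collection. For this coloring, define the linear functional

$$L(f)=\mathbb E_{z\in\mathcal S^k}\big[f(z)\Psi(\sigma(z))\big].$$

We need three estimates. First, Proposition 8 for the set $\mathcal S^k$, together with (4), gives

$$L(1)\ge\tfrac12-\zeta\ge\tfrac14. \tag{6}$$

Second, $m_\sigma$ is a sum of at most $k^2q^2$ indicator functions. Each indicates a set of density $q^{-2}$ that fixes two coordinates to values of the same color. For such a set $\psi_I(u)=0$, so Proposition 8 gives

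$$L(m_\sigma)\le k^2\zeta. \tag{7}$$

Third, let $Z$ be a level set of some $f\in\mathcal G$. By Proposition 8, the average of $\Psi(\sigma(z))$ over each spread part of $Z$ is at least $-\zeta$. The remainder contributes at least $-\tau$ to $L(\mathbb 1_Z)$, where $\tau=6^kq^{-(1-\theta)^2k}$. Thus $L(\mathbb 1_Z)\ge-\zeta\,\mathbb E\,\mathbb 1_Z-\tau$. Integrating over the levels $\lambda\in[0,\max f]$ yields

$$L(f)\ge-\zeta\,\mathbb Ef-\tau\max f. \tag{8}$$

The same inequality holds for nonnegative multiples of $f$.

Now suppose that $m_\sigma-\delta=f_1+\dots+f_R$, where the $f_j$ are such multiples and $R\le q^{(1-2\theta)k}$. We may assume $\delta\ge0$. The $f_j$ are nonnegative and their sum is at most $k^2$, so $\max f_j\le k^2$ and $\sum_j\mathbb Ef_j\le k^2$. Applying $L$ and using (6)–(8), we obtain

$$k^2\zeta-\delta/4\ \ge\ L(m_\sigma-\delta)\ \ge\ -k^2\zeta-k^2R\tau.$$

Finally, $R\tau\le6^kq^{-\theta^2k}\le\zeta$. Hence $\delta\le12k^2\zeta\le q^{-\theta^2k/8}$ by (4). □

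### 5.4 The Main Result

**Proposition 10** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $W$, there is a follower problem with an exact follower-first diagram of width at most $W$. It has $W^{O(1/\varepsilon)}$ variables and constraints and integer coefficients of magnitude $W^{O(1/\varepsilon)}$, and it has the following property for $c_F=-d$.*

*For every linear relaxation $Q$ of size $N$, where $1\le N\le2^{(1-\varepsilon)W}$, there is $c_L\in\{0,1\}^{n_L}$ such that:*

1. *$\mathrm{hpr}=0$ and $\mathrm{opt}=1$.*
2. *$\mathrm{lp}(Q)\le2^{-\varepsilon^2W/200}$.*
3. *Every branch-and-bound tree over $Q$ with depth at most $W^2$ and at most $2^{(1-\varepsilon)W}/N$ leaves has bound at most $2^{-\varepsilon^2W/200}$. The tree may depend on $c_L$.*

*Proof* Use the instance of Section 4 with

$$\theta=\varepsilon/4,\qquad h=2\lceil(9/\theta)\log_2W\rceil,\qquad k=\Big\lfloor\frac{W-4}{h+1}\Big\rfloor-1.$$

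By Proposition 4, the width is at most $W$. For large $W$ we have

$$k^{16/\theta}\le\frac{W^{18/\theta}}{h+1}\le q\le4W^{18/\theta},\qquad k\log_2q=(1-o(1))W. \tag{9}$$

So the standing assumptions of this section hold. Moreover, $n_L=kh+\binom k2q^2=W^{O(1/\varepsilon)}$, which gives the stated size. Statement 1 holds for every $c^\sigma$ by Proposition 5. Statement 2 is the case of statement 3 with a single leaf, so it remains to prove statement 3.

By Proposition 3, $(x(z),0)\in\mathcal F$ for each $z\in\mathcal S^k$. Fix a point of $Q$ that projects to it, and let $f_j(z)$ be the slack of the $j$-th inequality of $Q$ at that point. Put $f_0=1$.

For each subcube $K$ that fixes at most $W^2$ components of $(x,y)$, let $\mathbb 1_K(z)$ indicate whether $(x(z),0)\in K$. Let $\mathcal G$ consist of all products $\mathbb 1_Kf_j$. Because $k=\Theta(W/\log W)$,

$$|\mathcal G|\le(N+1)(2n+1)^{W^2}\le2^{k^3}.$$

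Take the coloring $\sigma$ given by Proposition 9, and set $c_L=c^\sigma$.

Consider a tree as in statement 3 with bound $\delta>0$. Let $K$ be the subcube of a leaf that contains some point $(x(z),0)$. The linear program at this leaf is feasible and has value at least $\delta$. By linear programming duality, the objective minus $\delta$ is a nonnegative combination of the slacks and the constant $1$, plus a linear combination of the equations of $Q$ and the fixings of $K$. The latter terms vanish at the chosen points of $Q$ that lie over $K$. Hence

$$\mathbb 1_K\,(m_\sigma-\delta)=\sum_{j=0}^N\lambda_{K,j}\,\mathbb 1_Kf_j\qquad\text{with }\lambda_{K,j}\ge0.$$

Each point $(x(z),0)$ lies in exactly one leaf. Summing over the leaves therefore expresses $m_\sigma-\delta$ as a nonnegative combination of at most $2\cdot2^{(1-\varepsilon)W}$ members of $\mathcal G$. By (9), this number is at most $q^{(1-2\theta)k}$. Proposition 9 and (9) give

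$$\delta\le q^{-\varepsilon^2k/128}\le2^{-\varepsilon^2W/200}.$$

□

We remark that the order of the quantifiers is necessary. If $Q$ could be chosen freely after $c_L$, the single inequality $c_L^\top x+c_F^\top y\ge\mathrm{opt}$ would close the gap. The exact model of [16] and the restricted diagrams of its Algorithm 1 do not depend on $c_L$, so Proposition 10 covers them and every cost-independent strengthening of them.

## 6 Extensions

### 6.1 Interleaved Variable Orders

The shortest path argument of [16] still works when leader and follower layers alternate, and such an order can give a narrower diagram. No analogue of Proposition 1 holds for these diagrams.

**Proposition 11** *There is a constant $\gamma>0$ such that, for infinitely many $n$, some follower problem with $n$ variables and polynomial encoding length has an exact interleaved diagram of width at most six and the following property. For every linear relaxation $Q$ of size at most $2^{n^\gamma}$, there are 0/1 costs $(c_L,c_F)$ with $\mathrm{hpr}=0$, $\mathrm{opt}=1$, and $\mathrm{lp}(Q)\le2^{-n^\gamma}$.*

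*Proof* Keep the leader's variables from the proof of Proposition 10 with $\varepsilon=1/2$. The vectors $x(z)$ are exactly the binary solutions of the equations $B_e(x)=1$ and $U_{is}(x)=(k-1)x_{is}$. At binary points, the residuals of these equations are integers of absolute value at most $n_L$. Weighting the equations by distinct powers of $n_L+1$ and adding them thus gives one equation $a^\top x=a_0$ with the same binary solutions.

Give the follower variables $y_+$ and $y_-$ with $y_++y_-\le1$. For each leader variable $x_j$, add variables $y_j^\pm=x_jy_\pm$, enforced by the usual linear inequalities for a product of binary variables. The follower minimizes

$$\sum_ja_j(y_j^+-y_j^-)-a_0(y_+-y_-)=(y_+-y_-)(a^\top x-a_0).$$

Read $y_+$ and $y_-$ first, and then the triples $(x_j,y_j^+,y_j^-)$. A node only needs to record $(y_+,y_-)$ and the latest $x_j$, so the width is at most six.

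The response $y=0$ is optimal exactly when $x$ has the form $x(z)$. Let the leader minimize $(c^\sigma)^\top x+y_++y_-$. As in Proposition 5, $\mathrm{hpr}=0$ and $\mathrm{opt}=1$. The proof of statement 2 of Proposition 10 used only that each $(x(z),0)$ is bilevel-feasible with cost $m_\sigma(z)$, so it applies here. Since $n=W^{O(1)}$, the claim follows for small enough $\gamma$. □

### 6.2 General Algorithms

The Strong Exponential Time Hypothesis [10] states that, for every $\varepsilon>0$, there is a clause length for which satisfiability on $V$ variables cannot be decided in time $O(2^{(1-\varepsilon)V})$. Under this hypothesis, the threshold also applies to methods that see the costs in advance. The reduction groups variables in the manner of [13].

**Proposition 12** *Assume the Strong Exponential Time Hypothesis and fix $\varepsilon\in(0,1)$. No algorithm solves (1) in time $2^{(1-\varepsilon)W}$ times a polynomial in the input size, even if the input includes an exact follower-first diagram of width $W$.*

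*Proof* Choose an even constant $h$ with $h+1\le(1+\varepsilon)\lfloor\log_2q\rfloor$. Consider a formula with bounded clause length and $V$ variables, each occurring in some clause. Split the variables into $k=\lceil V/\lfloor\log_2q\rfloor\rceil$ groups of size at most $\lfloor\log_2q\rfloor$. For each group, map $\mathcal S$ onto its truth assignments.

In Section 4.1, take one block for each clause, consisting of the groups that the clause meets. Charge $1$ for $x_{e,\alpha}$ when $\alpha$ falsifies the clause, and charge nothing for the other leader variables. The instance has polynomial size. By Proposition 3, $\mathrm{opt}=0$ exactly when the formula is satisfiable.

By Proposition 4, the width is at most $(1+\varepsilon)V+O(1)$. The supposed algorithm would decide satisfiability in time $2^{(1-\varepsilon^2)V}$ times a polynomial for every fixed clause length, contradicting the hypothesis. □

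## 7 Conclusions

We studied how far the decision diagram reformulation of [16] can be strengthened as a linear program, for optimistic binary programs without upper-level constraints. An exact follower-first diagram of width $W$ always yields an ideal formulation of size $2^W$ times a polynomial. In the worst case, a cost-independent relaxation of size $2^{(1-\varepsilon)W}$ closes only an exponentially small part of the high point gap. Tighter big-M values and additional continuous variables therefore cannot, in general, give a model that is both strong and polynomial in the size of the reduced diagram.

The lower bound is asymptotic and makes no prediction about benchmark instances. We leave open whether the bound $2^{-\varepsilon^2W/200}$ can be replaced by zero, whether the depth limit on branching can be removed, and where the threshold lies for semidefinite relaxations.

## References

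1. Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., Seif, J.: Extension complexity of the correlation polytope. Operations Research Letters **47**(1) (2019)
2. Alon, N., Boppana, R.B.: The monotone circuit complexity of Boolean functions. Combinatorica **7**(1) (1987)
3. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM **63**(4) (2016)
4. Dantchev, S., Martin, B., Rhodes, M.: Tight rank lower bounds for the Sherali–Adams proof system. Theoretical Computer Science **410** (2009)
5. Faenza, Y., Muñoz, G., Pokutta, S.: New limits of treewidth-based tractability in optimization. Mathematical Programming **191** (2022)
6. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM **62**(2) (2015)
7. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM Journal on Computing **45**(5) (2016)
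8. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: Proceedings of FOCS (2017)
9. Hrubeš, P.: On ε-sensitive monotone computations. Computational Complexity **29** (2020)
10. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences **62**(2) (2001)
11. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proceedings of STOC (2017)
12. Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of low-dimensional polytopes. Transactions of the American Mathematical Society **375** (2022)
13. Lokshtanov, D., Marx, D., Saurabh, S.: Known algorithms on graphs of bounded treewidth are probably optimal. ACM Transactions on Algorithms **14**(2) (2018)
14. Lozano, L., Bergman, D., Cire, A.A.: Network relaxations for discrete bilevel optimization under linear interactions. arXiv:2407.18193 (2024)
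15. Rabin, M.O., Scott, D.: Finite automata and their decision problems. IBM Journal of Research and Development **3**(2) (1959)
16. Vásquez, S., Lozano, L., van Hoeve, W.-J.: A single-level reformulation of integer bilevel programs using decision diagrams. Manuscript (2025)
17. Vásquez, S., Lozano, L., van Hoeve, W.-J.: Network flow-based cuts for binary bilevel programs. arXiv:2610.39261 (2026)
18. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences **43**(3) (1991)
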